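# Approximation Scheme for Maximum Color-Savings with a Slightly Larger Sorting Buffer, and APX-Hardness Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sorting buffer rearranges a sequence of items so that items of the same type are served consecutively. Bar-Yehuda and Laserson gave a 9-approximation algorithm for the maximization variant of this problem with arbitrary sizes and profits. For every fixed ε > 0, we give a deterministic polynomial-time algorithm which uses a buffer 1+ε times as large as the given one, and gains at least 1−ε times the optimal profit for the given buffer. We also show that the extra space is necessary unless P = NP. With the given buffer and sizes written in binary, the problem is APX-hard, even for unit profits and at most three items of each type. The same hardness holds for minimizing the number of type transitions.

## 1 Introduction

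Items of various types arrive one at a time at a service station, which pays for every change of type. In front of the station stands a random-access buffer of limited capacity. An arriving item can wait in the buffer while later items overtake it, so the station can serve several items of one type in a row. The standard example is a paint shop, and we will speak of *packages* and *colors*. The same situation occurs when requests to a file server are grouped by file.

Bar-Yehuda and Laserson [1] allowed packages to have different sizes, and avoided color changes to bring different profits. Sizes appear even when all items are alike, because a run of t items of one color behaves like one package of size t. They showed how to gain a ninth of the optimal profit in polynomial time. We ask whether one can get arbitrarily close to the optimum. The answer depends on whether the capacity has to be respected exactly.

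### 1.1 Our Contribution

We give a deterministic approximation scheme with resource augmentation (Theorem 1). For every fixed ε > 0 it runs in polynomial time, uses capacity 1+ε, and gains at least 1−ε times the optimum for capacity 1. There is no restriction on the sizes, the nonnegative profits or the number of colors.

We then prove that with capacity exactly 1 there is no polynomial-time approximation scheme (PTAS) unless P = NP, either for maximizing profit or for minimizing color changes (Theorem 2). The reduction uses exponentially varying sizes, written in binary. It does not apply to an explicitly listed sequence of unit-size items.

The algorithm first uses the 9-approximation to place the packages on a line, so that no interval can yield more profit than its length. On this line it does not pay to carry a package much farther than its profit divided by its size. This ratio assigns the package to a cell of a hierarchical grid, independently of the solution.

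The main difficulty is that savings of one color interact across levels of the grid: making a saving forces the earlier packages of its color block to wait longer. We show that the interactions which matter lie along single root-to-leaf paths. A linear program of polynomial size can condition on everything decided along such a path, and it can be rounded with little loss.

### 1.2 Previous Work

Sorting buffers were introduced by Räcke, Sohler and Westermann [2]. Kohrt and Pruhs [3] gave a 20-approximation for the maximization variant, and the ratio 9 of [1] is the best published one that we know of. Both variants are NP-hard [4, 5]. For minimization with unit sizes, Avigdor-Elgrabli and Rabani [6] gave a constant-factor approximation. We know of no published result that excludes a PTAS for either variant.

The closest related problem is unsplittable flow on a path. Its uniform-capacity version is a special case of ours: a task becomes a color with two packages, and an edge becomes a package too large to be stored. Approximation schemes were found for bounded profit densities [7] and other special cases [8], and resource augmentation was studied in [8, 9]. Grandoni, Mömke and Wiese [10] then gave a PTAS. Tasks in that problem interact only through the capacities, and Theorem 2 shows that their result does not extend to sorting buffers unless P = NP.

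Our zones are a version of the clearance zones of [1], and grouping by density is used in [7]. We also use several standard tools:

- shifting [11];
- the Calderón–Zygmund stopping rule [12];
- linear programs with variables for paths, rounded from the root down [13, 14];
- pessimistic estimators [15].

Exponentially growing demands, which drive our reduction, are familiar from integrality gaps for unsplittable flow [16].

## 2 Preliminaries

In this section we define the problems, restate feasibility in terms of single gaps of the input, and find a near-optimal solution with a convenient structure. Section 3 presents a linear program and a rounding schema. Section 4 analyzes them, and Section 5 proves the hardness result.

### 2.1 The Model

The input is a sequence of packages 1, …, n. Package i has a color and a positive rational size s_i. All numbers are written in binary. As in [1], adjacent packages have different colors. We write Size(A) for the total size of a set A of packages, and [i, j] for {i, …, j}.

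A solution is an output order. The *load* of package j is the total size of the packages i < j which are output after j. These packages must be in the buffer when j is served. Conversely, if we store a package only when a later one has to be served first, the buffer never holds more than the largest load. We therefore call an order *κ-feasible* if all its loads are at most κ.

**Problem 1 (Minimum Color Changes).** Find a 1-feasible order with the fewest color changes.

Let i⁺ be the next package with the color of i, if there is one. We call (i, i⁺) *pair i*. It is a *color-saving* if i⁺ is output immediately after i.

**Problem 2 (Maximum Color-Savings with Profits).** Given also a profit p_i ≥ 0 for every pair, find a 1-feasible order whose color-savings have maximum total profit.

This is Problem 3 of [1]. We denote its optimum by OPT, and we use the main result of [1]: a 1-feasible order of profit at least OPT/9 can be found in polynomial time.

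A set X of pairs is *κ-feasible* if some κ-feasible order makes all of them color-savings. Subsets of a κ-feasible set are κ-feasible. We write p(X) for the profit of X.

### 2.2 Observations About Feasible Solutions

The pairs of X link the packages into *chains*, where an unlinked package is a chain by itself. Let end_X(i) be the last package in the chain of i. *Gap g* is the place between packages g and g+1.

Let C be a chain with last package b_C. A *zone* for C is given by an index a_C ∈ [min C, b_C], and consists of the gaps a_C, …, b_C − 1. It is empty if a_C = b_C. Intuitively, the station starts serving C at gap a_C, and all other packages must wait until b_C arrives. Define

- w_C(g) = Size(C ∩ [1, g]) if g < a_C;
- w_C(g) = Size([g+1, b_C] ∖ C) if a_C ≤ g < b_C;
- w_C(g) = 0 if g ≥ b_C.

**Lemma 1.** X is κ-feasible if and only if its chains can be given pairwise disjoint zones such that Σ_C w_C(g) ≤ κ for every gap g. Given the zones, an order can be found in polynomial time.

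*Proof.* Take a κ-feasible order for X. Every chain is output consecutively. Let C_1, C_2, … be the chains whose last package has a larger index than all packages output before it. Let b_1 < b_2 < … be these last packages, the final one being n, and put b_0 = 0. Start the zone of C_t at max(b_{t−1}, min C_t), and give the other chains empty zones. The zones are disjoint.

Let b_{t−1} ≤ g < b_t. All packages output before C_t have index at most b_{t−1}. Hence every other chain which ends after g is output after C_t, and so is every package of [g+1, b_t] ∖ C_t. The sum Σ_C w_C(g) thus counts distinct packages, all of which belong to the load of b_t.

For the converse, output the chains by increasing a_C, each in its input order. In a tie, the chain with the empty zone goes first. The largest load in a chain C is that of b_C. Let g = a_C if the zone of C is nonempty, and g = b_C − 1 otherwise. (If g = 0, the load is zero.)

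Every chain C′ output after C has a_{C′} > g, so its packages in [1, g] are counted by w_{C′}(g). Any other package in the load of b_C lies in [g+1, b_C] ∖ C, and is counted by w_C(g). So the load is at most κ. ∎

### 2.3 Measuring the Sequence by Profit

Let ALG(a, b) be the profit which the 9-approximation gains on the subsequence a, …, b. Define F(0) = 0 and

F(b) = max_{1 ≤ a ≤ b} ( F(a−1) + 9·ALG(a, b) ).

The function F is nondecreasing. Solutions of consecutive subsequences can be concatenated, so OPT ≤ F(n) ≤ 9·OPT. We may assume that F(n) > 0, and we scale the profits so that F(n) = n. Then

n/9 ≤ OPT ≤ n.

Place package i at the point x_i = F(i−1) + F(i) ∈ [0, 2n]. A real interval J *contains* package i if x_i ∈ J. The packages it contains are consecutive. We denote its length by |J|.

**Lemma 2.** If X is 1-feasible, then the pairs of X with both packages in J have total profit at most |J|.

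*Proof.* Let J contain the packages a, …, b, where we may assume a < b. Restricting an order to these packages preserves feasibility and the savings among them. So the profit is at most 9·ALG(a, b) ≤ F(b) − F(a−1) ≤ x_b − x_a. ∎

### 2.4 Classification of Pairs

Let ε = 1/L for an integer L ≥ 8. For δ a power of 1/2, put

G = δ⁻²,  B = G^{2L},  H = LB,  N = 3H/δ.

For fixed ε, N is a polynomial in 1/δ. We can therefore choose δ, depending only on ε, such that

Lδ ≤ ε and 2N·exp(−ε³/δ) ≤ ε.  (1)

Constants hidden in O(·) depend on ε. For every pair i define

ŝ_i = min(1, max(s_i, ε/n)) and c_i = p_i/ŝ_i.

The construction below depends on three *offsets* r, r′ and τ. They have polynomially many combinations, and the algorithm tries them all.

**Levels.** Let r, r′ ∈ {0, …, L−1}, and put u_ℓ = G^{2r}B^ℓ for every integer ℓ. Pair i has *level ℓ* if

G·u_{ℓ−1} ≤ c_i ≤ u_ℓ/G.  (2)

Number the pairs of each color consecutively. A pair is *retained* if it has a level, its profit is between ε and n, and its number is not r′ modulo L.

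A retained pair has ε ≤ c_i ≤ n²/ε. So we only need the levels with ε ≤ u_ℓ ≤ Bn²/ε. Let D = O(log n) be their number, and let u_min and u_max be the extreme values of u_ℓ among them. Note that u_max > n.

**Cells.** Let τ be a multiple of u_min/G with 0 ≤ τ < u_max. A *cell* is a real interval [τ + m·u_ℓ, τ + (m+1)u_ℓ) which contains a package, where m is an integer and ℓ is one of the D levels. Any two cells are nested or disjoint. The cells of the top level are the *roots*.

Every cell splits into B equal intervals, its *children*. A child is itself a cell unless it is empty or lies below the lowest level.

For a retained pair i, let cell(i) be the cell of its level which contains package i. A set X of retained pairs is *confined* if cell(i) contains end_X(i) for every i ∈ X. Subsets of confined sets are confined.

**Pieces.** A *run* is a maximal sequence i, i⁺, i⁺⁺, … of retained pairs. It has fewer than L pairs. We divide every run into *pieces*, from left to right. The *anchor* of a piece, and of each pair in it, is the first package of the piece. The next pair j joins the current piece if cell(j) contains its anchor, and starts a new piece otherwise. Thus the cells of the pairs in one piece all contain its anchor, and are nested.

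**Lemma 3.** Let i < j be pairs of one run. If j starts a piece and cell(i) contains package j, then cell(j) ⊊ cell(i).

*Proof.* Let a be the anchor of the piece preceding that of j. Either i belongs to that piece, or i < a < j. In both cases cell(i) contains a, while cell(j) does not. Both cells contain j, so they are nested. ∎

**Tails.** Pair i is *big* if s_i > δ. If a chain has a big pair, its *tail* is the part which begins with its first big pair and continues to its last package. The pairs of a set X which lie in no tail are *loose*. By the size of pair i we mean s_i. A loose pair has s_i ≤ δ, and hence s_i ≤ ŝ_i.

### 2.5 A Well-Structured Solution

For a confined set X and a cell Q we define two quantities:

- h_X(Q) is the sum of ŝ_i over the pairs i ∈ X with cell(i) = Q.
- β_X(Q) is the sum of ŝ_i over the pairs i ∈ X such that cell(i) ⊋ Q and Q contains at least one of i, end_X(i) and the anchor of i.

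**Lemma 4.** For some choice of offsets there is a confined 1-feasible set X\* with p(X\*) ≥ OPT − 7εn, and a family of *good* cells, such that:

1. The roots, the cells containing a good cell, and the cells of the pairs in X\* are good.
2. If Q is good, then Σ_{Q′ ⊇ Q} β_{X\*}(Q′) ≤ δ and Σ_{Q′ ⊇ Q} h_{X\*}(Q′) ≤ H.
3. If Q is good and U is the union of its children which are not good cells, then the pairs of X\* anchored in U have profit at most 2L|U|.

*Proof.* Choose the offsets independently and uniformly, and let X₁ consist of the retained pairs of an optimal set. The number c_i lies in at most one of the intervals (G^{2m−1}, G^{2m+1}), so a pair of positive profit lacks a level for at most one value of r. Also, no pair of the optimal set has profit above n. Each of the three conditions for being retained therefore costs at most εn in expectation. The set X₁ does not depend on τ.

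*Confining the solution.* Apply Lemma 1 to X₁ and fix a gap g. At most one chain has g in its zone, and this chain has fewer than L pairs. Hence the pairs i ∈ X₁ with i ≤ g < end_{X₁}(i) satisfy Σ ŝ_i ≤ 1 + ε + L ≤ 2L. Let d_i be the distance on the line from package i to end_{X₁}(i). Multiplying by x_{g+1} − x_g and summing over g gives

Σ_{i ∈ X₁} ŝ_i d_i ≤ 4Ln.

Let X₂ consist of those i ∈ X₁ for which cell(i) contains end_{X₁}(i). This set is confined. A pair i of level ℓ is left out with probability at most d_i/u_ℓ + 1/G ≤ d_i/(Gc_i) + 1/G. Since p_i = ŝ_i c_i, the expected loss is at most (4L+1)n/G ≤ εn. Fix offsets for which p(X₂) ≥ OPT − 4εn.

*Choosing the good cells.* Let ν(I) be the profit of the pairs of X₂ anchored in I. Call a dyadic interval I = [τ + m2^j, τ + (m+1)2^j) *heavy* if ν(I) > L|I|. All cells and their children are dyadic intervals. The maximal heavy intervals are disjoint and have total length at most εn. Each of them satisfies ν(I) ≤ 2L|I|, because its dyadic parent is not heavy.

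Call a cell Q *bad* if it lies in a heavy interval, or Σ_{Q′ ⊇ Q} β_{X₂}(Q′) > δ, or Σ_{Q′ ⊇ Q} h_{X₂}(Q′) > H. The other cells are good. Every cell inside a bad cell is bad.

A pair of level ℓ contributes to β_{X₂} in at most three cells of each lower level. By (2), these have total length at most 6u_{ℓ−1} ≤ 6c_i/G, and |cell(i)| ≤ Bc_i. Therefore

Σ_Q β_{X₂}(Q)|Q| ≤ 6δ²n and Σ_Q h_{X₂}(Q)|Q| ≤ Bn.

By Markov's inequality, the union of the bad cells has length at most εn + 6δn + εn ≤ 3εn. In particular, the roots are good.

Let X\* consist of the pairs of X₂ whose cell is good. Every removed pair lies entirely in a maximal bad cell, so by Lemma 2 we lose at most 3εn. This proves the profit bound and part 1.

*Part 2.* It suffices to show that β_{X\*}(Q) ≤ β_{X₂}(Q) for good Q. Suppose that i ∈ X\*, and that j = end_{X\*}(i) differs from end_{X₂}(i). Then pair j was removed. So cell(j) is bad, and it contains both j and end_{X₂}(j) = end_{X₂}(i). A good cell which contains j contains all of cell(j), and hence contains end_{X₂}(i) too.

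*Part 3.* A child S ⊆ U which lies in no heavy interval has ν(S) ≤ L|S|. Otherwise, the maximal heavy interval containing S lies strictly inside Q, since Q is good. It is then a union of children, all of them in U. So U is a disjoint union of intervals I with ν(I) ≤ 2L|I|. ∎

## 3 Linear Programming Schema

We describe a solution by giving labels to cells. A label lists tails explicitly, but only reserves space for the loose pairs.

### 3.1 Labels and Histories

**Definition 1 (label).** A *label* of a cell Q consists of:

1. A set of *live* children, each of which must be a cell. The other children are *dead*.
2. A set of gaps inside dead children, called *cuts*. The cuts and the boundaries of the children divide the packages of Q into intervals, called *atoms*. Each live child is one atom.
3. A number f(A) for every atom A, and one more number γ. All are nonnegative multiples of ε/D.
4. A set of *listed tails*. Each is a sequence T = (i, i⁺, …) of at least two packages of Q, together with a zone. Its last package must lie in a dead child.

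The function w_T of a listed tail is defined as for a chain.

Consider a sequence η of labels of cells Q_1 ⊃ … ⊃ Q_m, where Q_1 is a root and each further cell is a live child of its predecessor. For a package g, let φ_η(g) be the sum of f(A) over those atoms A of these labels which contain g.

**Definition 2 (history).** The sequence η is a *history* of Q_m if:

- (H1) Its labels have at most N cuts and listed tails in total. The sum of all their numbers f(A) is at most N², and the sum of their numbers γ is at most 2ε.
- (H2) The zones of its listed tails are pairwise disjoint.
- (H3) φ_η(g) + Σ_{T listed in η} w_T(g) ≤ 1 + 6ε for every g.

A nonempty prefix of a history is a history. We write η′ ⪰ η if η is a prefix of η′, possibly equal to it.

**Lemma 5.** There are n^{O(1)} histories, and they can be enumerated in polynomial time.

*Proof.* There are at most nD choices for the last cell, and at most 2^{BD} for the live children along the path. A cut or a listed tail is specified by a level and at most three indices, and there are at most N of them. In units of ε/D, the numbers f(A) and γ form a list of O(D) nonnegative integers with sum O(D). There are 2^{O(D)} such lists, and D = O(log n). ∎

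**Definition 3 (option).** Let η be a history of Q, and let P be a piece anchored in a dead child of Q. An *option* for (η, P) is a confined set Y ⊆ P such that:

1. For every i ∈ Y, cell(i) is one of the cells of η.
2. Every tail of Y is listed in the label of the cell of its first pair.

The empty set is always an option, and there are at most 2^L options. The *span* of a pair i ∈ Y is [i, end_Y(i)]. We write

- σ(Y, Q, A) for the total size of the loose pairs i of Y with cell(i) = Q whose span meets A;
- σ′(Y, Q) for the total size of the loose pairs i of Y with cell(i) ⊋ Q.

### 3.2 Schema

The linear program has a variable z(η) ≥ 0 for every history and a variable y(η, P, Y) ≥ 0 for every option. It maximizes Σ y(η, P, Y)·p(Y).

For every root, the variables z of its histories sum to 1. The remaining constraints are imposed for every history η. In them, Q is the last cell of η, the numbers f and γ belong to its label, and U is the union of its dead children.

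- (L1) For every live child S, the sum of z(η′) over the histories η′ ⪰ η of S equals z(η).
- (L2) For every piece P anchored in U, Σ_Y y(η, P, Y) = z(η).
- (L3) For every atom A of Q, Σ_{η′ ⪰ η} Σ_{P,Y} y(η′, P, Y)·σ(Y, Q, A) ≤ f(A)·z(η).
- (L4) Σ_{η′ ⪰ η} Σ_{P,Y} y(η′, P, Y)·σ′(Y, Q) ≤ γ·z(η).
- (L5) Σ_{P,Y} y(η, P, Y)·p(Y) ≤ 2L|U|·z(η).

The program has polynomial size. It is feasible, because we can declare all children of the roots dead and choose empty options. The schema is as follows.

1. Solve the program.
2. Give every root a history η with probability z(η). Whenever a cell has received a history η, give each of its live children a history η′ ⪰ η with probability z(η′)/z(η), independently. Call a cell *reached* if it receives a history.
3. For every piece P, let η be the history of the smallest reached cell containing its anchor. Choose option Y with probability y(η, P, Y)/z(η), independently. Let X be the union of the chosen options.
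4. For every reached cell Q with history η, and every atom A of Q, let φ(A) be the common value of φ_η on A. Let W(Q, A) be the total size of the loose pairs i of the chosen options such that cell(i) ⊇ Q and the span of i meets the atom of cell(i) containing A. Call Q *overloaded* if W(Q, A) > φ(A) + 12ε for some A.
5. Delete from X the loose pairs whose cell is overloaded, and return the remaining set X′.

Spans always refer to the option in which a pair was chosen. By (L1) and (L2), a history η occurs with probability z(η), and a triple (η, P, Y) occurs with probability y(η, P, Y). So E[p(X)] equals the value of the program.

## 4 Applying the Schema

**Theorem 1.** For every fixed ε > 0 there is a deterministic polynomial-time algorithm which, given an instance of Problem 2, finds a (1+ε)-feasible order of profit at least (1−ε)·OPT. Here OPT is the optimum over 1-feasible orders.

We bound the value of the program, the space used by X′, and the profit lost in step 5. Then we remove the randomness.

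### 4.1 The Value of the Program

**Lemma 6.** For the offsets of Lemma 4, the program has value at least OPT − 7εn.

*Proof.* We encode X\* as an integral solution. In this proof end, h and β refer to X\*. We label the good cells, and declare a child live exactly when it is a good cell.

*Tails.* Let i be the first pair of a tail. Since ŝ_i > δ, part 2 of Lemma 4 shows that the child of cell(i) containing end(i) is dead.

The tail lies within one piece. Otherwise a later pair j of the tail starts a piece, and cell(j) ⊊ cell(i) by Lemma 3. But cell(j) contains end(j) = end(i), so this good cell would lie in the dead child, contradicting part 1 of Lemma 4. Consequently the sets X\* ∩ P, taken together, have the same tails and loose pairs as X\*.

Take zones for X\* from Lemma 1. Give the tail T of a chain C the zone starting at max(a_C, min T), and list T in the cell of its first pair. This satisfies (H2).

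Let λ(g) be the total size of the loose pairs with i ≤ g ≤ end(i), and consider the sum λ(g) + Σ_T w_T(g). A chain C contributes exactly w_C(g) to it, unless g is in its zone or g = b_C. In those two cases it contributes at most w_C(g) + Lδ. Each case applies to at most one chain, so

λ(g) + Σ_T w_T(g) ≤ 1 + 2ε.  (3)

*Atoms.* Fix a good cell Q. For every loose pair i with cell(i) = Q, put weight s_i on each of the packages i and end(i). A package receives weight only from its own chain, hence at most Lδ ≤ ε. Scan each dead child, and cut whenever the weight since the last cut reaches ε. This makes at most 2h(Q)/ε cuts, and every atom inside a dead child has weight at most 2ε.

Let f(A) be the total size of these pairs for which [i, end(i)] meets A, and let γ = β(Q). Round both up to multiples of ε/D.

*The labels form histories.* Consider a path of good cells starting at a root. By Lemma 4, its labels have at most 2H/ε cuts and H/δ tails, which is at most N in total. Each label has at most B + N ≤ 2N atoms, so the numbers f(A) sum to at most 2N(H+ε) ≤ N². The numbers γ sum to at most δ + ε. This gives (H1).

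For (H3), fix g. A pair which is counted in f(A) for an atom A containing g, but is not counted in λ(g), has i or end(i) in A. Such pairs have total size at most β(A) if A is a live child, and at most 2ε otherwise. Along the path, all but at most one of the atoms containing g are live children. These are nested good cells, so their values of β sum to at most δ. Rounding adds at most ε. Thus φ_η(g) ≤ λ(g) + δ + 3ε, and (3) gives (H3).

*The constraints.* Set z = 1 on these histories, and y = 1 on the corresponding options X\* ∩ P. Set all other variables to 0. Constraints (L1) and (L2) hold by construction. Constraint (L3) holds because the span of i is contained in [i, end(i)]. Constraint (L4) holds by the definition of β, and (L5) is part 3 of Lemma 4. ∎

### 4.2 The Space Used

Options of adjacent pieces may join into a longer chain, which keeps packages in the buffer beyond their spans. The next lemma shows that the atoms already account for this.

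**Lemma 7.** In every outcome of the schema, X is confined. Moreover, if i belongs to a chosen option Y and end_X(i) ≠ end_Y(i), then these two packages lie in the same live child of cell(i).

*Proof.* We use induction on i, from right to left. Let j = end_Y(i), which lies in cell(i). If end_X(i) ≠ j, then pair j belongs to X and starts the next piece. By Lemma 3, cell(j) ⊊ cell(i). Since cell(j) is reached, it lies in a live child of cell(i). By induction, cell(j) contains end_X(j) = end_X(i). ∎

**Lemma 8.** In every outcome of the schema, X′ is (1+18ε)-feasible, and a suitable order can be found in polynomial time.

*Proof.* A listed tail ends in a dead child, so by Lemma 7 no tail of an option is extended in X. Every chain of X therefore consists of loose pairs of options, followed by at most one listed tail. The same holds for X′. Give each chain of X′ the zone of its listed tail, or an empty zone if it has no tail.

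Fix a gap g, and let η be the history of the smallest reached cell containing package g. Every tail which extends across gap g is listed in a cell containing g, and hence in η. By (H2), at most one zone contains g.

The sum Σ_C w_C(g) is at most Σ_{T listed in η} w_T(g) plus the total size of the loose pairs i ∈ X′ with i ≤ g < end_{X′}(i). If there are no such pairs, (H3) suffices. Otherwise their cells all contain g. Let Q be the smallest of these cells, and let A be its atom containing g.

Each of these pairs is counted in W(Q, A). Indeed, either its span contains g, or by Lemma 7 its span ends in the live child of its cell which contains g. Also, Q is not overloaded, since one of its loose pairs survived. So the total size of these pairs is at most

φ(A) + 12ε ≤ φ_η(g) + 12ε.

Now (H3) gives Σ_C w_C(g) ≤ 1 + 18ε, and we apply Lemma 1. ∎

### 4.3 The Profit Lost

Put ρ = Lδ and θ = ε/ρ. Since e^v ≤ 1 + v + v² for 0 ≤ v ≤ 1, every random variable V with 0 ≤ V ≤ ρ satisfies

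E[e^{αV}] ≤ exp( α(1+αρ)·E[V] ) whenever 0 ≤ αρ ≤ 1.  (4)

**Lemma 9.** Condition on the occurrence of a triple (η, P, Y) of positive probability. For every cell Q of η and every atom A of Q,

E[ exp( θ(W(Q, A) − φ(A) − 12ε) ) ] ≤ exp(−ε³/δ).

*Proof.* Let Q_1 ⊃ … ⊃ Q_m be the cells of η, and let Q = Q_k. For t ≤ k, let A_t be the atom of Q_t containing A. Then φ(A) = Σ_{t ≤ k} f(A_t).

Only pieces anchored in Q_1 can contribute to W(Q, A). We divide those other than P into groups. For each t ≤ m, the groups of *index t* are the following:

- for every live child S of Q_t which is not a cell of η, the set of all pieces anchored in S;
- every single piece, other than P, anchored in a dead child of Q_t.

Under our conditioning the groups are independent. A group of index t has the same distribution as it has when we condition only on the first t labels of η. Let Z denote the contribution of a group to W(Q, A).

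*The mean.* The cell of a pair contains its anchor. So a contributing pair from a group of index t either has cell Q_t, with t ≤ k, or has a cell strictly containing Q_t. Summed over the groups of index t, the first kind contributes at most f(A_t) in expectation, by (L3). The second kind contributes at most the number γ of Q_t, by (L4). By (H1) and (H3),

Σ_groups E[Z] ≤ φ(A) + 2ε ≤ 2.  (5)

*One group.* A piece contributes at most ρ. Consider the group of a live child S, and condition further on all the labels inside S. Its pieces are now independent. The dead children of the reached cells inside S are disjoint, so by (L5) the expected profit of these pieces is at most 2L|S|.

A contributing pair has cell(i) ⊋ S. By (2) it has c_i ≥ G|S|, and so s_i ≤ p_i/(G|S|). Hence, whatever the labels inside S are, the conditional mean μ of Z satisfies

μ ≤ 2L/G ≤ ρ.

Apply (4) first to each piece with α = θ, and then to the random variable μ with α = (1+ε)θ. This gives

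E[e^{θZ}] ≤ E[e^{(1+ε)θμ}] ≤ exp( (1+4ε)θ·E[Z] ).

For a group consisting of a single piece, the same final bound follows directly from (4).

*All groups.* The piece P contributes at most ρ ≤ ε. By independence and (5),

E[e^{θW(Q,A)}] ≤ exp( θε + θ(1+4ε)(φ(A)+2ε) ) ≤ exp( θ(φ(A) + 11ε) ).

The lemma follows, since θε = ε³/δ. ∎

### 4.4 Removing the Randomness

*Proof of Theorem 1.* Define

Φ = p(X) − Σ_{loose i ∈ X} p_i · Σ_{atoms A of cell(i)} exp( θ(W(cell(i), A) − φ(A) − 12ε) ).

For a deleted pair the inner sum exceeds 1, so p(X′) ≥ Φ in every outcome. A cell has at most 2N atoms. Hence Lemma 9 and (1) give E[Φ] ≥ (1−ε)·E[p(X)]. For the offsets of Lemma 4, this is at least OPT − 8εn by Lemma 6.

We may make all random choices in advance. There is one for each root, and one for each (η, S) and each (η, P) with z(η) > 0. These are polynomially many independent variables, each with polynomially many values. We fix them one at a time, each time taking a value which maximizes the conditional expectation of Φ.

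To compute this expectation, expand it over the triples (η, P, Y), the loose pairs of Y and the atoms of their cells. Conditioning on a triple only fixes some more of the choices. In each term, φ(A) is a constant and e^{θW} is a product with one factor per piece. Its expectation is computed bottom-up over the histories. The value at a history is the product of the expected factors of the pieces anchored in its dead children and the expected values of its live children.

Each such computation is a formula of polynomial size in nonnegative numbers, with value 2^{O(n)}. Polynomially many bits of precision therefore keep the total loss from numerical errors below εn.

We do this for all offsets and keep the best result. By Lemma 8, we obtain a (1+18ε)-feasible order. Its profit is at least OPT − 9εn ≥ (1−81ε)·OPT. Rescaling ε completes the proof. ∎

## 5 The Extra Space Is Necessary

**Theorem 2.** There is a constant ε₀ > 0 such that, with sizes written in binary, it is NP-hard to approximate the optimum of Problem 1 or of Problem 2 within a factor of 1+ε₀. This holds even if every color has at most three packages and all profits are 1.

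It is NP-hard to approximate the vertex cover number of a cubic graph within some constant factor greater than 1 [17, 18]. Take a cubic graph with vertices 1, …, q and edges 1, …, m, where m = 3q/2. Its vertex cover number vc is at least q/2. We use integer sizes and capacity K = 4^{m+q+1}. Dividing by K gives capacity 1.

### 5.1 The Construction

A *gate with threshold t* is a sequence of three packages, of sizes K−t, K+1 and 1. The two outer packages share a new color. The middle package, the *wall*, has another new color.

For every edge e and each endpoint v of e, we use a color with three packages:

- (v,e)₁, of size 4^{m+v};
- (v,e)₂, of size 4^e;
- (v,e)₃, of size 1.

The input consists of three parts.

1. For v = 1, …, q: the three packages (v,e)₁, followed by a gate with threshold 4^{m+v} − 1.
2. All the packages (v,e)₂, in any order.
3. For e = m, …, 1, where e = {u,v}: two gates with threshold 2·4^e − 1, followed by (u,e)₃ and (v,e)₃.

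There are 21q packages, 11q colors and 10q pairs. Adjacent packages have different colors, and every size has O(q) bits.

A *block* of an output order is a maximal stretch of one color. The *excess* of a color is its number of blocks minus one. An order with total excess Δ has 11q − 1 + Δ color changes, and at most 10q − Δ color-savings.

### 5.2 Covers and Orders

**Lemma 10.** A vertex cover V′ gives a K-feasible order with at least 7q − |V′| color-savings, and hence with excess at most 3q + |V′|.

*Proof.* For every edge e choose an endpoint v ∈ V′, and let u be the other endpoint. Select the pairs (v,e)₁–(v,e)₂ and (u,e)₂–(u,e)₃. Select also the pairs of all edge gates, and of the gates of vertices outside V′. These are 4m + q − |V′| = 7q − |V′| pairs, no two of which share a package.

Store the first package of each selected pair, and output it just before the second. Serve all other packages on arrival.

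Outside the gates, the buffer holds at most 3·Σ_{j=1}^{m+q} 4^j < K. The same is true at a gate whose pair is not selected. On reaching the gate of a vertex v ∉ V′, the buffer holds at most 3·Σ_{u<v} 4^{m+u} < 4^{m+v}. On reaching a gate of edge e, it holds Σ_{j=1}^{e} 4^j < 2·4^e. In both cases the content is within the threshold, so the first package of the gate fits. ∎

**Lemma 11.** A K-feasible order with excess Δ gives a vertex cover of size at most Δ − 3q.

*Proof.* A wall cannot be stored, so every package arriving after it is output after it. If a block contains such a package, then the whole block is output after the wall. All packages of that block which arrived before the wall then count in the load of the wall.

Call a gate *kept* if its two outer packages form one block. In the load of the wall of a kept gate, the packages from outside the gate have total size at most the threshold.

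Let V′ be the set of vertices whose gate is not kept. Their gates contribute |V′| to Δ. If v ∉ V′, then each package (v,e)₁ exceeds the threshold of the gate of v, and so it is a block by itself.

Consider an edge e = {u,v} and four colors: those of (u,e) and (v,e), and the outer colors of the two gates of e. We claim that their total excess is at least 2, and at least 3 if u, v ∉ V′.

Suppose first that neither gate of e is kept. The gates then contribute 2. If u, v ∉ V′, the other two colors contribute at least 1 each.

Suppose now that one of the gates is kept. Both (u,e)₁ and (v,e)₁ exceed its threshold, so neither shares a block with the third package of its color. This gives excess at least 2. Moreover, (u,e)₂ and (v,e)₂ together exceed the threshold, so at least one of them does not share a block with the third package of its color. If u, v ∉ V′, that color has three blocks. This proves the claim.

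If V′ leaves d edges uncovered, then Δ ≥ |V′| + 2m + d. Adding one endpoint of each uncovered edge gives a cover of size at most Δ − 2m = Δ − 3q. ∎

*Proof of Theorem 2.* By Lemmas 10 and 11, the maximum number of color-savings is 7q − vc ≤ 13·vc. The minimum number of color changes is 14q − 1 + vc ≤ 29·vc. An estimate of either optimum with relative error ε₀ therefore estimates vc with relative error at most 29ε₀. This is NP-hard for a sufficiently small constant ε₀. ∎

By Lemma 1 of [1], replacing each package of integer size t by t consecutive unit items of its color does not change the minimum number of color changes. So the hardness of Problem 1 also holds for the classical unit-size problem when its input is run-length encoded.
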